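# Feedback Stability under Arbitrary Resets via Dynamic Dissipativity with Uniform Storage Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khong, Chen and Lanzon proved feedback stability from dissipativity with dynamic supply rates, assuming bounds on the storage functions that are uniform in the auxiliary states. We ask which loops can meet this assumption, and show that the answer is given by stability under arbitrary resets. We consider locally Lipschitz systems without feedthrough, finite-dimensional supply rates, and state-strict dissipation inequalities near the origin. The inequality for the second system is required at every auxiliary state. If the supply rate may use the initial state of the first system, a certificate exists if and only if the loop is uniformly asymptotically stable when the state of the second system is reset to zero at arbitrary times. A global exponential version holds for globally Lipschitz systems. If both inequalities are required at every auxiliary state, the loop must tolerate resets of both systems, and for linear systems this is also sufficient. In that setting, linear auxiliary systems certify only loops that have a sum-separable Lyapunov function, while nonlinear ones certify strictly more. An example shows that the set of certifiable loops can have a transcendental boundary.

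## 1 Introduction

Dissipativity theory (Willems, 1972; Hill and Moylan, 1976) proves stability of an interconnection by adding the storage functions of its components. With static supply rates, the resulting Lyapunov function is sum-separable, which is a serious restriction. Supply rates with dynamics relax it. They appear as quadratic differential forms (Willems and Trentelman, 1998; Repášová and van Waarde, 2026) and as quadratic functions of filtered signals (Chellaboina et al., 2005; Scherer, 2022). They are closely related to integral quadratic constraints (Megretski and Rantzer, 1997).

Khong et al. (2022) developed a general nonlinear theory of this kind. Each system $\Sigma_i$, with state $x_i$, is accompanied by an auxiliary system with state $z_i$. Two features of their theory concern us. First, the auxiliary systems need not be stable, provided that
$$\alpha(\|x\|)\le S_1(x_1,z_1)+S_2(x_2,z_2)\le\beta(\|x\|)\qquad\text{for }\|x\|<\delta\text{ and all }z_1,z_2, \tag{1}$$
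where $x=(x_1,x_2)$ and $\alpha,\beta$ are of class $\mathcal K$. Second, the supply rate $\Xi$ may be initialised from $x_1(0)$. This gives a notion called $\Xi'$-dissipativity, which is weaker than $\Xi$-dissipativity. Their paper also offers an alternative to (1), with bounds in terms of $\|(x,z)\|$, and its numerical example uses storage functions of that second kind. It is therefore natural to ask which loops can be certified under (1), and what knowledge of $x_1(0)$ contributes.

In this paper we answer both questions in terms of resets, although the loop itself contains none. We work with the differential, state-strict certificates of Definition 1, for locally Lipschitz systems without feedthrough.

- A local $\Xi'$-certificate exists exactly when the loop is uniformly asymptotically stable under arbitrary resets of $x_2$ to zero. For globally Lipschitz systems, a global certificate with quadratic bounds exists exactly when this stability is global and exponential (Theorem 2).
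- A local $\Xi$-certificate forces stability under resets of both states (Theorem 1). One exists whenever the linearised loop has that property (Theorem 3), so the condition is exact for linear systems.
- A $\Xi$-certificate with linear auxiliary dynamics, stable or not, yields a lower semicontinuous sum-separable Lyapunov function (Theorem 4). Some linear loops therefore have $\Xi$-certificates only with nonlinear auxiliary systems.

Necessity rests on an idea familiar from reset control, namely that a full reset cannot increase stored energy (Carrasco et al., 2010). The main contribution is the converse direction. To our knowledge, dissipativity of the individual components has not previously been shown to be necessary for stability under arbitrary resets.

Section 2 gives the definitions and Section 3 the main results. Section 4 treats linear systems and linear auxiliary systems. Section 5 discusses related work, Section 6 contains two examples, and Section 7 concludes.

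*Notation*: $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $r^+=\max\{r,0\}$, and $D^+$ is the upper right Dini derivative. A function $U$ is *homogeneous* if $U(rp)=rU(p)$ for all $r\ge0$. The letters $c$ and $K$ denote positive constants whose values may change. LTI stands for linear time-invariant.

## 2 Uniform Certificates and Reset Stability

Consider
$$\Sigma_i:\quad \dot x_i=f_i(x_i,u_i),\qquad y_i=h_i(x_i),\qquad x_i\in\mathbb R^{n_i},\quad i\in\{1,2\}, \tag{2}$$
where $f_i$ and $h_i$ are locally Lipschitz and vanish at the origin. The loop $\Sigma_1\|\Sigma_2$ is defined by $u_1=y_2$ and $u_2=y_1$. We write it as $\dot x=f(x)$, with flow $\varphi_t$. The *port signal* $w=(u,y)$ is $(u_1,y_1)$ for $\Sigma_1$ and $(y_2,u_2)$ for $\Sigma_2$. The two port signals agree in closed loop.

A dynamic supply rate is a finite-dimensional system
$$\Xi:\quad \dot\zeta=g(\zeta,w),\qquad \zeta(0)=\iota(\bar x),\qquad \xi=s(\zeta,w), \tag{3}$$
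with $g$ locally Lipschitz and $s$ continuous. The auxiliary system of $\Sigma_i$ is
$$\dot z_i=g_i(z_i,x_i,u_i),\qquad z_i=(\zeta_i,\eta_i). \tag{4}$$
Here $\zeta_i$ obeys the state equation in (3), driven by the port signal of $\Sigma_i$. The component $\eta_i$ has arbitrary dynamics and may be absent. We assume that $z_i$ ranges over a Euclidean space, that $g_i$ is locally Lipschitz, and that (4) is forward complete for piecewise continuous $(x_i,u_i)$.

For $C^1$ storage functions, put $\dot S_i=\partial_{x_i}S_i\,f_i+\partial_{z_i}S_i\,g_i$. The state-strict dissipation inequalities are
$$\dot S_1\le s(\zeta_1,u_1,y_1)-\gamma(\|x_1\|), \tag{5a}$$
$$\dot S_2\le -s(\zeta_2,y_2,u_2)-\gamma(\|x_2\|). \tag{5b}$$

**Definition 1 (Uniform certificates).** Let (1) hold for some $\delta>0$, and let $\gamma$ be of class $\mathcal K$. The data above form:

(i) a *uniform $\Xi$-certificate* if (5a) and (5b) hold for $\|x_i\|,\|u_i\|<\delta$ and all $z_i$;

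(ii) a *uniform $\Xi'$-certificate* if (5b) holds as in (i), and (5a) holds along all solutions with piecewise continuous input, $\zeta_1(0)=\iota(x_1(0))$ and a prescribed $\eta_1(0)$, for as long as $\|x_1\|,\|u_1\|<\delta$.

A certificate is *global with quadratic bounds* if $\delta=\infty$ and $\alpha,\beta,\gamma$ are positive multiples of $r\mapsto r^2$.

**Remark 1.** Definition 1 is a differential form of the hypotheses of the state-strict theorem in Khong et al. (2022, Sec. 3.4). For finite $\delta$ we localise the dissipation inequalities, as well as (1). We also impose (5b) at every auxiliary state, as is done in the algebraic test and the numerical example of that paper (Secs. 2 and 6). Our necessity results depend on this. They do not concern inequalities for $\Sigma_2$ that hold only from one fixed initial auxiliary state.

Let $\mathcal I\subset\{1,2\}$. An *$\mathcal I$-reset solution* follows $\dot x=f(x)$, except that states $x_i$ with $i\in\mathcal I$ may be set to zero at arbitrary times, finitely often on bounded intervals. There is no dwell time. Resets at time $0$ are allowed, and $x(0)$ denotes the state before them.

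**Definition 2 (Reset stability).** The loop is *$\mathcal I$-reset stable* if the following hold uniformly over all $\mathcal I$-reset solutions:

(a) for every $\epsilon>0$ there is $r>0$ such that $\|x(0)\|<r$ implies $\|x(t)\|<\epsilon$ for all $t\ge0$;

(b) there is $r_0>0$ such that $x(t)\to0$ uniformly over $\|x(0)\|\le r_0$.

It is *globally exponentially $\mathcal I$-reset stable* if there are $K_0\ge1$ and $\lambda>0$ such that all these solutions satisfy
$$\|x(t)\|\le K_0e^{-2\lambda t}\|x(0)\|. \tag{6}$$

For LTI systems the two notions coincide. Indeed, by linearity, (a) bounds the overshoot and (b) gives a fixed time in which every solution halves its norm.

## 3 Main Results

### 3.1 Uniform Certificates Imply Reset Stability

**Theorem 1.** *A loop with a uniform $\Xi'$-certificate is $\{2\}$-reset stable. A loop with a uniform $\Xi$-certificate is $\{1,2\}$-reset stable. In either case, if the certificate is global with quadratic bounds, then the stability is global and exponential.*

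**Proof.** Setting $x=0$ in (1) gives $S_1(0,z_1)=-S_2(0,z_2)$ for all $z_1,z_2$. Both sides are therefore constant, and we may take the constant to be zero. Setting just one of the two states to zero then shows that $S_i\ge0$ for $\|x_i\|<\delta$. Hence resetting $x_i$, with $z_i$ left unchanged, cannot increase $S_i$.

Run the auxiliary systems along a reset solution with $\zeta_1(0)=\zeta_2(0)=\iota(x_1(0))$, so that $\zeta_1\equiv\zeta_2$. While $x$ is small, both inequalities (5) hold between resets. For a $\Xi'$-certificate, this uses the fact that resets of $x_2$ affect $\Sigma_1$ only through jumps of its input. Adding and integrating gives
$$\alpha(\|x(T)\|)+\int_0^T\gamma(\|x(t)\|/2)\,dt\le\beta(\|x(0)\|). \tag{7}$$
For small $x(0)$, this keeps the solution in the region where (1) and (5) apply, and proves (a). For small $r_0$ and any $r>0$, it also shows that solutions with $\|x(0)\|\le r_0$ enter the open $r$-ball by time $1+\beta(r_0)/\gamma(r/2)$. A tail of a reset solution is a reset solution, so (b) follows from (a).

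In the global case, (7) gives $\|x(t)\|^2\le K\|x(t')\|^2$ for $t'\le t$, and $\int_0^\infty\|x\|^2dt\le K\|x(0)\|^2$. Thus $t\|x(t)\|^2\le K^2\|x(0)\|^2$. The norm halves in a fixed time, which yields (6). $\square$

### 3.2 Existence of $\Xi'$-Certificates

Write $Px=(x_1,0)$. We need a differentiable Lyapunov function that does not increase under $P$. Ordinary mollification destroys this property, because the inequality has no margin at $x_2=0$. The next lemma preserves it by smoothing on two scales.

**Lemma 1.** *Let $f$ and $U\ge0$ be globally $L$-Lipschitz, with $f(0)=0$ and $U(Px)\le U(x)$ for all $x$. Let $\lambda>0$, and suppose that $U(x)\le5$ implies $\|x\|\le L$ and $U(\varphi_t(x))\le e^{-\lambda t}U(x)$ for all $t\ge0$. Then there is a smooth function $Y$ with values in $[0,1]$ such that:*

*(i) $Y=0$ where $U\le1$, $Y=1$ where $U\ge4$, and $Y(Px)\le Y(x)$ for all $x$;*

*(ii) $\nabla Y\cdot f\le0$ everywhere, and $\nabla Y\cdot f\le-c$ where $2\le U\le3$;*

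*(iii) the first and second derivatives of $Y$ are bounded by $K$.*

*The constants $c$ and $K$ depend only on $L,\lambda,n_1,n_2$.*

**Proof.** Let $V$ be the mollification of $U$ with radius $r_1$ in $x_1$ and radius $r_2\le r_1$ in $x_2$. Fix $r_1$ with $2Lr_1\le1/10$ and $2L^2r_1\le\lambda/6$. Then $|V-U|\le1/10$. Since $\nabla U\cdot f\le-\lambda U$ almost everywhere on $\{U\le5\}$,
$$\nabla V\cdot f\le-\lambda/2+2L^2r_1\le-\lambda/3\qquad\text{where }3/4\le U\le4. \tag{8}$$

Put $V_0(x)=V(Px)$ and $d=Lr_2$. Mollifying the inequality $U\ge U\circ P$ gives $V\ge V_0-d$. Along solutions in $\{U\le5\}$, the function $\nabla V_0\cdot f$ is Lipschitz in time. Its Lipschitz constant $K_1$ can be chosen independently of $r_2$, because $V_0$ depends only on $x_1$.

Suppose that $1\le U(x)\le4$ and $V(x)-V_0(x)\le d$. For $0<h\le1/(4L^3)$, the solution from $x$ stays in the region of (8) on $[0,h]$. Hence
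$$V_0(\varphi_h(x))\le V(\varphi_h(x))+d\le V_0(x)+2d-\lambda h/3 .$$
It follows that
$$\nabla V_0(x)\cdot f(x)\le-\lambda/3+2d/h+K_1h/2\le-\lambda/4, \tag{9}$$
where we choose first $h$ and then $r_2$ sufficiently small.

Take a smooth $\theta$ with $\theta=0$ on $(-\infty,0]$, $0\le\theta'\le1$, and $\theta'=1$ on $[d,\infty)$. Let $Z=V_0+\theta(V-V_0)$. Then $Z(Px)=V_0(x)\le Z(x)$ and $|Z-U|\le d+1/10\le1/5$. The gradient of $Z$ is a convex combination of $\nabla V$ and $\nabla V_0$, and $\nabla V_0$ contributes only where $V-V_0\le d$. By (8) and (9), $\nabla Z\cdot f\le-\lambda/4$ where $1\le U\le4$.

Finally, let $Y=\psi(Z)$, where $\psi$ is a fixed smooth nondecreasing function with $\psi=0$ on $(-\infty,5/4]$, $\psi=1$ on $[15/4,\infty)$, and $\psi'>0$ on $[7/4,13/4]$. Properties (i)–(iii) follow. All choices depended only on $L,\lambda,n_1,n_2$. $\square$

We can now state the first characterisation.

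**Theorem 2.** *Consider the systems (2).*

*(i) The loop has a uniform $\Xi'$-certificate if and only if it is $\{2\}$-reset stable.*

*(ii) Suppose that $f_i$ and $h_i$ are globally Lipschitz. The loop has a uniform $\Xi'$-certificate that is global with quadratic bounds if and only if it is globally exponentially $\{2\}$-reset stable.*

*In both cases, the supply rate may be chosen with $n_1$ states and with $\eta_1,\eta_2$ absent.*

**Proof.** Theorem 1 gives necessity. For sufficiency we use the following identity. Given a $C^1$ function $W$, let
$$S_1(x_1)=W(x_1,0),\qquad R(\zeta,x_2)=W(\zeta,x_2)-W(\zeta,0).$$
Along $\Sigma_2$ and $\dot\zeta=f_1(\zeta,y_2)$, we have
$$\dot R+\nabla S_1(\zeta)\cdot f_1(\zeta,y_2)=(\nabla W\cdot f)(\zeta,x_2)+\partial_{x_2}W(\zeta,x_2)\big[f_2(x_2,u_2)-f_2(x_2,h_1(\zeta))\big]. \tag{10}$$

*(i) Construction of $W$.* Choose $r\le r_0$ such that reset solutions from the closed $r$-ball remain in the unit ball. On the $r$-ball define
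$$U_j(x)=\sup e^{t}\big(\|x(t)\|-1/j\big)^+,\qquad j\ge1,$$
where the supremum is over $t\ge0$ and all $\{2\}$-reset solutions from $x$. By (b), only a bounded interval of times contributes. For a fixed reset schedule, $x(t)$ is Lipschitz in $x(0)$. The constant is independent of the schedule, by Gronwall's inequality and $\|P\|\le1$. Thus $U_j$ is Lipschitz.

A sum $U$ of the $U_j$ with sufficiently small positive weights is Lipschitz and positive definite. It satisfies $U(Px)\le U(x)$, and $U(\varphi_t(x))\le e^{-t}U(x)$ while the solution stays in the $r$-ball. Let $\mu>0$ be its minimum on the boundary of that ball. Replace $U$ by $\min\{U,\mu\}$ inside the ball and by $\mu$ outside. The set $\{U<\mu\}$ is invariant under the flow and under $P$. For the construction of $W$, we may cut off $f$ outside the unit ball to make it globally Lipschitz.

Apply Lemma 1 to $U/b_j$, where $b_j=(\mu/6)(2/3)^j$ and $j\ge0$. Let $W_0$ be a sum of the resulting functions, with positive weights small enough for convergence in $C^1$. Then $W_0$ is positive definite and $W_0(Px)\le W_0(x)$. The intervals $[2b_j,3b_j]$ cover $(0,\mu/2]$. Hence there are $\delta>0$ and a bounded class $\mathcal K$ function $\gamma$ such that $\nabla W_0\cdot f\le-3\gamma(\|x\|)$ for $\|x\|\le3\delta$.

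Let $K_f>0$ bound $\|f\|$ on that ball. Put $\omega(a)=K_f^{-1}\int_0^a\gamma$ and $W=W_0+\omega(\|x_2\|)$. Then $W$ is $C^1$, and
$$R(\zeta,x_2)\ge\omega(\|x_2\|),\qquad \nabla W\cdot f\le-2\gamma(\|x\|)\ \text{ for }\|x\|\le3\delta. \tag{11}$$

*Construction of the certificate.* Take a smooth cutoff $0\le\chi\le1$ with $\chi(\zeta)=1$ for $\|\zeta\|\le2\delta$ and $\chi(\zeta)=0$ for $\|\zeta\|\ge3\delta$. Set $\iota(\bar x)=\bar x$ and
$$g=\chi(\zeta)f_1(\zeta,u),\qquad S_2=\chi(\zeta)R(\zeta,x_2)+(1-\chi(\zeta))\|x_2\|^2,$$
$$s=\nabla S_1(\zeta)\cdot g+\gamma(\|\zeta\|)-K\|y-h_1(\zeta)\|-K(\|\zeta\|-\delta)^+ .$$
For $\|x_2\|<\delta$ and all $\zeta$, the function $S_2$ lies between $\min\{\omega(\|x_2\|),\|x_2\|^2\}$ and a fixed multiple of $\|x_2\|$. Since $S_1$ is continuous and positive definite, (1) holds.

Along $\Sigma_1$ we have $\zeta=x_1$ for as long as $\|x_1\|<\delta$. So (5a) holds with equality.

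For (5b), let $\|x_2\|,\|u_2\|<\delta$. If $\|\zeta\|\le2\delta$, the last term of (10) is at most $K\|u_2-h_1(\zeta)\|$ for large $K$. Then (11) gives $\dot S_2+s\le-\gamma(\|x_2\|)$. If $\|\zeta\|>2\delta$, then $\dot S_2$, $\nabla S_1\cdot g$ and $\gamma$ have bounds independent of $\zeta$, while the last term of $s$ is below $-K\delta$. Increasing $K$ gives (5b).

*(ii)* Let $U(x)=\sup e^{\lambda t}\|x(t)\|$, with $\lambda$ from (6) and the supremum taken as before. Only $t\le\lambda^{-1}\ln K_0$ contributes, so $U$ is globally Lipschitz. Also $\|x\|\le U(x)\le K_0\|x\|$.

For $b\in(3/2)^{\mathbb Z}$, the pairs $f(b\,\cdot)/b$ and $U(b\,\cdot)/b$ satisfy the hypotheses of Lemma 1 with common constants. Denote the resulting functions by $Y_b$ and put
$$W_0(x)=\sum_b b^2\,Y_b(x/b).$$
Terms with $b\ge U(x)$ vanish, and terms with $b\le U(x)/4$ equal $b^2$. At most four terms remain, and one of them has $2b\le U(x)\le3b$. Therefore $W_0$ has positive definite quadratic upper and lower bounds and a globally Lipschitz gradient. Moreover, $W_0(Px)\le W_0(x)$ and $\nabla W_0\cdot f\le-3c\|x\|^2$ for some $c>0$.

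For small $\epsilon>0$, the function $W=W_0+\epsilon\|x_2\|^2$ satisfies $\nabla W\cdot f\le-2c\|x\|^2$. Since $W(\zeta,\cdot)$ is minimised at $0$, there is $K_1$ such that
$$\|\partial_{x_2}W(\zeta,x_2)\|\le K_1\|x_2\|,\qquad \epsilon\|x_2\|^2\le R(\zeta,x_2)\le K_1\|x_2\|^2$$
for all $\zeta,x_2$. Take $\iota(\bar x)=\bar x$, $g=f_1(\zeta,u)$, $S_2=R$ and
$$s=\nabla S_1(\zeta)\cdot f_1(\zeta,u)+c\|\zeta\|^2-K\|y-h_1(\zeta)\|^2. \tag{12}$$
Then (1) and (5a) hold globally, with $\gamma(r)=cr^2$. For large $K$, (5b) follows from (10) and Young's inequality. $\square$

### 3.3 Existence of $\Xi$-Certificates

The supply rate in Theorem 2 runs an exact copy of $\Sigma_1$. A $\Xi$-certificate cannot rely on such a copy, and requires a different construction.

Consider LTI systems $(A_i,B_i,C_i,0)$ and put
$$A=\begin{bmatrix}A_1&B_1C_2\\B_2C_1&A_2\end{bmatrix},\qquad B=\begin{bmatrix}B_1&0\\0&-B_2\end{bmatrix},\qquad C=\begin{bmatrix}0&C_2\\C_1&0\end{bmatrix}.$$
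In closed loop, $\dot x=Ax$ and $w=Cx$. In the next two lemmas we assume that (6) holds for all $\{1,2\}$-reset solutions of this loop. We attach to the port a filter
$$\dot\zeta=F\zeta+Gw. \tag{13}$$

**Lemma 2.** *For every $\epsilon>0$, there are a filter (13) with $F$ Hurwitz, constants $M,c>0$, and homogeneous $M$-Lipschitz functions $V_i(x_i,\zeta)$ such that:*

*(i) $c\|\zeta\|\le V_i(0,\zeta)\le V_i(x_i,\zeta)$;*

*(ii) every solution $p=(x_i,\zeta)$ of $\Sigma_i$ and (13) with continuous input satisfies*
$$V_i(p(h))^2\le e^{-2\lambda h}V_i(p(0))^2+\int_0^h\|w\|^2dt\qquad(h\ge0);$$

*(iii) $\|x\|\le\epsilon\max\{V_1(x_1,\zeta),V_2(x_2,\zeta)\}$ for all $x$ and $\zeta$.*

**Proof.** *The filter.* For a finite reset schedule on $(-\infty,0]$, let $\Psi(\tau)$ be the closed-loop transition matrix from time $-\tau$ to time $0$. By (6), $\|\Psi(\tau)\|\le K_0e^{-2\lambda\tau}$.

Between resets, $d\Psi/d\tau=\Psi A$. At a reset of $x_i$, the $i$th block column of $\Psi$ drops to zero. Apart from the first, each such drop is bounded by the continuous variation of that block column since its previous drop. Thus the total variation of $\Psi$ on any bounded interval is bounded independently of the schedule. By Helly's selection theorem and dominated convergence, the functions $e^{\lambda\tau}\Psi(\tau)B$ form a precompact subset of $L_2(0,\infty)$.

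Let (13) be a chain of $m$ first-order filters with pole $-2\lambda$, so that
$$e^{F\tau}G=e^{-2\lambda\tau}\operatorname{col}\big(I,\ \tau I,\ \dots,\ \tau^{m-1}I/(m-1)!\big).$$
Polynomials multiplied by $e^{-\lambda\tau}$ are dense in $L_2(0,\infty)$, by completeness of the Laguerre functions. The corresponding orthogonal projections converge uniformly on precompact sets. We can therefore fix $m$ such that every schedule has a matrix $H$ with
$$\big\|e^{\lambda\tau}\big(\Psi(\tau)B-He^{F\tau}G\big)\big\|_{L_2}\le\epsilon/4. \tag{14}$$
These matrices $H$ are uniformly bounded, since the projections lie in a bounded subset of a finite-dimensional space.

*The functions.* A *history* of $\Sigma_i$ starts from $p=(x_i,\zeta)=0$ at some time $t_0\le0$ and ends at time $0$. It follows $\Sigma_i$ and (13) under a piecewise continuous input, apart from finitely many resets $(x_i,\zeta)\mapsto(0,\zeta)$ and finitely many jumps $p\mapsto p+d_j$ at times $t_j$. Several operations may occur in succession at one instant. The cost of the history is $(E^2+J^2)^{1/2}$, where
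$$E^2=\int_{t_0}^0e^{2\lambda t}\|w(t)\|^2dt,\qquad J=M\sum_je^{\lambda t_j}\|d_j\|.$$
Let $V_i(p)$ be the infimum of the cost over histories ending at $p$.

Scaling a history proves homogeneity. Appending a jump proves the Lipschitz bound, appending a reset proves the second inequality in (i), and appending a solution segment proves (ii). The first inequality in (i) follows from variation of constants and $\|e^{F\tau}\|\le Ke^{-3\lambda\tau/2}$.

*Proof of (iii).* Take histories of $\Sigma_1$ and $\Sigma_2$ ending at $(x_1,\zeta)$ and $(x_2,\zeta)$, and extend them by zero into the past. Let $\tilde w$ be the first port signal minus the second. Apart from resets and jumps, the pair of system states obeys $\dot x=Ax+B\tilde w$. The difference of the filter states obeys (13) with input $\tilde w$, apart from jumps, and it vanishes at time $0$.

Choose $H$ for the combined reset schedule. Subtracting $H$ times the final filter difference from the final state gives
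$$x=\int_0^\infty\big(\Psi(\tau)B-He^{F\tau}G\big)\tilde w(-\tau)\,d\tau+\text{(contributions of the jumps)}.$$
A jump $d_j$ contributes at most $Ke^{\lambda t_j}\|d_j\|$ in norm, with $K$ independent of $M$ and of the histories. For $M\ge4K/\epsilon$, (14) and the Cauchy–Schwarz inequality give
$$\|x\|\le(\epsilon/4)(E_1+E_2+J_1+J_2).$$
Taking infima proves (iii). $\square$

The next lemma modifies these functions so that they nearly agree at $x=0$ and the larger one decreases.

**Lemma 3.** *There are a filter (13) with $F$ Hurwitz and constants $c,L>0$, $\kappa\in(0,1/4]$ with the following property. For every $\sigma>0$ there are homogeneous $L$-Lipschitz functions $N_i(x_i,\zeta)\ge c\|(x_i,\zeta)\|$, smooth away from the origin, such that:*

*(i) along the closed loop with (13), $\dot N_i\le-(\lambda/4)N_i$ wherever $N_i\ge(1-\kappa)\max\{N_1,N_2\}>0$;*

*(ii) $N_i(0,\zeta)\le(1+\sigma)N_j(x_j,\zeta)$ for $i\ne j$ and all $x_j,\zeta$.*

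**Proof.** Apply Lemma 2 with $\epsilon\le1/4$ so small that $\lambda\epsilon+\epsilon\|A\|+2\epsilon^2\|C\|^2\le\lambda/8$. Then choose $\kappa\le1/4$ with $2\kappa M\|G\|\|C\|\le\lambda/8$. Define
$$a_i=V_i(x_i,\zeta)+\|x_i\|,\qquad b_i=V_i(0,\zeta),\qquad U_1=\max\{a_1,b_2\},\qquad U_2=\max\{a_2,b_1\}.$$
Each $U_i$ is homogeneous, $(M+1)$-Lipschitz and positive definite in $(x_i,\zeta)$. Since $b_i\le a_i-\|x_i\|$, we have $U:=\max\{U_1,U_2\}=\max\{a_1,a_2\}$ and
$$U_i(0,\zeta)=\max\{b_1,b_2\}\le U_j(x_j,\zeta). \tag{15}$$
We claim that
$$D^+U_i\le-(\lambda/2)U_i\qquad\text{wherever }U_i\ge(1-2\kappa)U>0. \tag{16}$$
It suffices to check each function attaining the maximum that defines $U_i$. Note that $\|x\|\le\epsilon U$ by Lemma 2(iii).

Suppose that $a_i\ge U/2$. Then $V_i\ge U/4$, and Lemma 2(ii) gives
$$D^+a_i\le-\lambda V_i+\frac{\|Cx\|^2}{2V_i}+\|Ax\|\le-\lambda a_i+\frac{\lambda U}8\le-\frac\lambda2a_i .$$

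Suppose instead that $b_j\ge(1-2\kappa)U$. Then $\|x_j\|\le a_j-b_j\le2\kappa U$. Start $\Sigma_j$ and (13) from $(0,\zeta)$, with the input that $\Sigma_j$ receives in the closed loop. After time $h$, the filter state of this comparison solution differs from the actual one by at most $h\|G\|\|C\|\|x_j\|+o(h)$. Applying Lemma 2(i) and (ii) to the comparison solution gives
$$D^+b_j\le-\lambda b_j+\frac{\|Cx\|^2}{2b_j}+M\|G\|\|C\|\|x_j\|\le-\lambda b_j+\frac{\lambda U}4\le-\frac\lambda2b_j .$$
This proves (16).

Now set $N_i(p)=\int U_i(Tp)\rho(T)\,dT$, where $\rho$ is a smooth probability density on square matrices, supported in $\|T-I\|\le r<1$. This function is homogeneous and $2(M+1)$-Lipschitz. It is smooth near any $p_0\ne0$: write $p=T_pp_0$ with $T_p$ invertible and smooth in $p$, and change variables to $TT_p$. Also $N_i/U_i\to1$ uniformly as $r\to0$. This gives a lower bound with $c$ independent of $\sigma$, and (15) gives (ii).

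For (i), write the closed loop with (13) as $\dot q=\mathcal Aq$, where $q=(x,\zeta)$. Extend $T$ by the identity on the other system's state. For small $r$, if $q$ satisfies the condition in (i), then every $Tq$ satisfies the condition in (16). Compare $Te^{h\mathcal A}q$ with $e^{h\mathcal A}Tq$ and use $\|T\mathcal A-\mathcal AT\|\le2r\|\mathcal A\|$. Fatou's lemma, applied to the bounded difference quotients, gives
$$\dot N_i\le-(\lambda/2)N_i+2r(M+1)\|\mathcal A\|\|q\|.$$
At these points $\|q\|\le KN_i$, so (i) holds for small $r$. $\square$

**Theorem 3.** *Suppose that $f_i$ and $h_i$ in (2) are differentiable at the origin and that the linearised loop is $\{1,2\}$-reset stable. Then $\Sigma_1\|\Sigma_2$ has a uniform $\Xi$-certificate. If both systems are LTI, it has one for every finite $\delta>0$.*

**Proof.** *The storage functions.* Apply Lemma 3 to the linearisation with $\sigma=1/\nu$, where $\nu$ is a large integer. Define the $C^1$ functions
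$$S_i(x_i,\zeta)=\|x_i\|^2N_i(x_i,\zeta)^\nu,\qquad V=S_1+S_2 .$$
We first show that $\dot V\le-2V$ along the linearised loop with (13).

By scaling and symmetry, assume $N_1=1\ge N_2$. Put $r_i=\|x_i\|\le1/c$, so that $V=r_1^2+r_2^2N_2^\nu$. Then
$$\dot V\le2\|A\|(V+2r_1r_2)+\nu\big(r_1^2\dot N_1+r_2^2N_2^{\nu-1}\dot N_2\big), \tag{17}$$
where the last summand is zero if $N_2=0$. Lemma 3(ii) gives
$$1-Lr_1\le N_1(0,\zeta)\le(1+1/\nu)N_2. \tag{18}$$
The following estimates, as $\nu\to\infty$, are uniform in $(x,\zeta)$.

Fix $\theta>0$. If $r_1\ge\theta/\nu$, then $r_1r_2\le\nu V/(c\theta)$. If $r_1<\theta/\nu$, then (18) gives $N_2^\nu\ge e^{-2L\theta-1}$ for large $\nu$, and so $r_1r_2\le e^{2L\theta+1}V$. Since $\theta$ is arbitrary, the first term of (17) is $o(\nu)V$.

If $N_2\ge1-\kappa$, the second term of (17) is at most $-(\nu\lambda/4)V$ by Lemma 3(i). If $N_2<1-\kappa$, then (18) gives $r_1\ge\kappa/(2L)$ for large $\nu$. In that case $V$ is bounded away from zero, $\dot N_2$ is bounded, and $\nu N_2^{\nu-1}\to0$. The second term is then at most $(-\nu\lambda/4+o(1))V$. Hence $\dot V\le-2V$ for large $\nu$, which we now fix.

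Let $N=\max\{N_1,N_2\}$. The same two cases show that $V\ge c'\|x\|^2N^\nu$ for some $c'>0$. Differentiation gives $\|\nabla V\|\le K\|x\|N^\nu$. The vector field of the nonlinear loop with (13) differs from that of the linearised loop by $o(\|x\|)$, independently of $\zeta$. So there is $\delta>0$ such that, along the nonlinear loop,
$$\dot V\le-V\qquad\text{for }\|x_1\|,\|x_2\|\le\delta\text{ and all }\zeta. \tag{19}$$
For LTI systems, $\delta$ is arbitrary.

*The auxiliary systems.* Let $\varrho$ bound the port signals of both systems for $\|x_i\|,\|u_i\|\le\delta$. Saturate the input of (13) at norm $\varrho$, which changes nothing in that region. Since $F$ is Hurwitz, a sufficiently large open ellipsoid $\mathcal E=\{\zeta^\top Q\zeta<1\}$ is forward invariant under all inputs. We restrict the filter to $\mathcal E$ and identify $\mathcal E$ with Euclidean space by the diffeomorphism
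$$\zeta\mapsto\zeta/\sqrt{1-\zeta^\top Q\zeta}.$$
In the new coordinates, the filter is a nonlinear, locally Lipschitz, forward complete system, and its states correspond exactly to the points of $\mathcal E$. We use it in (3) and (4), with any $\iota$. For $\zeta\in\mathcal E$ and $\|x_i\|\le\delta$,
$$c^\nu\|x_i\|^{\nu+2}\le S_i\le K\|x_i\|^2 .$$
This gives (1).

*The supply rate.* Let $D_i(x_i,\zeta,u_i)=\dot S_i+S_i$, computed along $\Sigma_i$ and the unsaturated filter. By (19),
$$D_1(x_1,\zeta,h_2(x_2))+D_2(x_2,\zeta,h_1(x_1))\le0 .$$
Let $K$ be a Lipschitz constant of $D_2$ in $u_2$, valid for $\|x_2\|\le\delta$, $\zeta\in\mathcal E$ and $\|u_2\|\le\varrho$. Define the continuous function
$$s(\zeta,u,y)=\max_{\|x_1\|\le\delta}\big\{D_1(x_1,\zeta,u)-K\|y-h_1(x_1)\|\big\}.$$
In the required region, $s(\zeta,u,h_1(x_1))\ge D_1(x_1,\zeta,u)$ and $s(\zeta,h_2(x_2),y)\le-D_2(x_2,\zeta,y)$. These inequalities imply (5a) and (5b) with $\gamma(r)=c^\nu r^{\nu+2}$. $\square$

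## 4 Specialisation of the Main Results

### 4.1 LTI Systems

**Corollary 1.** *Let $\Sigma_1$ and $\Sigma_2$ be LTI without feedthrough.*

*(i) A uniform $\Xi'$-certificate exists if and only if the loop is $\{2\}$-reset stable. It can then be chosen global with quadratic bounds, with an LTI state equation in (3).*

*(ii) A uniform $\Xi$-certificate exists if and only if the loop is $\{1,2\}$-reset stable. It then exists for every finite $\delta$.*

**Proof.** Reset stability of an LTI loop is global and exponential. Apply Theorems 1, 2(ii) and 3. $\square$

No controllability or observability assumption is needed.

### 4.2 Linear Auxiliary Systems

The auxiliary systems in Theorem 3 are nonlinear even when the loop is linear. The next result, together with Example 2, shows that this cannot be avoided.

**Theorem 4.** *Suppose that the loop of the systems (2) has a uniform $\Xi$-certificate with auxiliary systems $\dot z_i=F_iz_i+b_i(x_i,u_i)$, where the matrices $F_i$ are arbitrary. Then there are lower semicontinuous functions $\bar S_i(x_i)$ such that $\bar V=\bar S_1+\bar S_2$ satisfies $\alpha(\|x\|)\le\bar V(x)\le\beta(\|x\|)$ near the origin, and*
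$$\bar V(\varphi_T(x))+\int_0^T\gamma(\|\varphi_t(x)\|/2)\,dt\le\bar V(x) \tag{20}$$
*for all small $x$ and all $T\ge0$.*

**Proof.** Put $\zeta_1=\zeta_2=\zeta$ and $z=(\zeta,\eta_1,\eta_2)$. In closed loop, $\dot z=Fz+b(x)$ for some $F$ and $b$. Fix a small $x$ and a time $T$, and write $V=S_1+S_2$. There is a vector $v$ such that
$$V(\varphi_T(x),e^{FT}z+v)+\int_0^T\gamma(\|\varphi_t(x)\|/2)\,dt\le V(x,z)\qquad\text{for all }z. \tag{21}$$

The maps $z\mapsto e^{Ft}z+v$, with $t\in\mathbb R$ and $v$ arbitrary, form a solvable group. Every action of a solvable group on a set admits an invariant mean (von Neumann, 1929). This is a positive linear functional $\mathfrak m$ on all bounded functions on the set, invariant under the action, with $\mathfrak m(1)=1$.

By (1), each $S_i$ is bounded in $z$ for fixed small $x_i$. Define $\bar S_i(x_i)=\mathfrak m(S_i(x_i,\cdot))$. Applying $\mathfrak m$ to (1) and (21) gives the bounds and (20). Finally, replace each $\bar S_i$ by its lower semicontinuous envelope. The sum of these envelopes is the envelope of the sum. The inequalities persist because $\alpha$, $\beta$, $\gamma$ and the flow are continuous. $\square$

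## 5 Relations with Reset Control and Converse Theorems

Carrasco et al. (2010) showed that full resets preserve passivity and used this to prove feedback stability. Theorem 1 is the same mechanism. Its additional observation is that (1) forces each storage function to be minimal at $x_i=0$ for every auxiliary state. The $H_\beta$ condition of Beker et al. (2004) and the results of Nešić et al. (2008) concern resets triggered by conditions on the signals, which is a different requirement from ours. Under arbitrary resets, a quadratic Lyapunov function with $W(Px)\le W(x)$ must be block diagonal. Both examples below lie partly or wholly outside the reach of such functions.

Smooth converse Lyapunov theorems are available for hybrid systems (Cai et al., 2008), and converse results for impulsive LTI systems appear in Briat et al. (2026). These provide a function for the whole system, rather than dissipation inequalities for its components. The hybrid theorem also does not directly replace Lemma 1. A hybrid model that permits the jump $x\mapsto Px$ everywhere has constant, purely discrete solutions at each $(x_1,0)$, and so is not asymptotically stable.

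The closest converse result on dissipativity that we know is that of Jokić and Nakić (2019). For LTI interconnections, they derive static quadratic supply rates from a sum-separable quadratic Lyapunov function, and deduce robustness to the removal of links. Theorems 2 and 3 start from a property of trajectories instead, and cover loops with no sum-separable Lyapunov function. The converse theorems of Khong and van der Schaft (2018) and Khong and Kao (2021) fix a class of uncertain systems in advance, whereas here both systems are fixed and the supply rate is constructed.

Several of our tools are classical. Suprema over trajectories followed by smoothing are standard in converse Lyapunov theory (Lin et al., 1996). The cost in Lemma 2 is a variant of the required supply of Willems (1972), and the use of Laguerre filters follows fading-memory approximation (Boyd and Chua, 1985). The covariance argument in Example 2 extends to nonquadratic functions the usual dual obstruction to diagonal stability (Barker et al., 1978).

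## 6 Two Examples

The first example separates the two kinds of uniform certificate from each other and from ordinary stability.

**Example 1.** For $k>0$, let
$$\Sigma_1:\ \dot x_1=-(1+k)x_1-ku_1,\qquad \Sigma_2:\ \dot x_2=(k-1)x_2+ku_2,\qquad y_i=x_i .$$
The loop is exponentially stable for every $k$, with
$$e^{At}=e^{-t}\begin{bmatrix}1-kt&-kt\\kt&1+kt\end{bmatrix}.$$
Let $k_*\approx3.591$ be the solution of $\ln k_*=1+1/k_*$. Then:

| Type of certificate | Exists exactly for |
|---|---|
| Uniform $\Xi$-certificate | $k<1$ |
| Uniform $\Xi'$-certificate | $k<k_*$ |
| $\Xi'$-certificate with (1) replaced by bounds in the norm of $(x,z)$ | all $k$ |

For $k<1$, take $S_i=x_i^2/2$ and the static supply rate $s=-kuy$. For $k\ge1$, start from $(0,x_2)$ and reset $x_1$ with period $h$. Each period multiplies $x_2$ by $(1+kh)e^{-h}$. Over a fixed time $T$, the gain tends to $e^{(k-1)T}\ge1$ as $h\to0$. So (b) fails, and Theorem 1 gives the first row.

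Between two resets of $x_2$ at distance $t$, the state $x_1$ is multiplied by $a(t)=(1-kt)e^{-t}$. The minimum of $a$ is $-ke^{-1-1/k}$, attained at $t=1+1/k$. If $k<k_*$, this minimum exceeds $-1$. Since also $a'(0)<0$, we have $|a(t)|\le e^{-\mu t}$ for some $\mu>0$, and the loop is $\{2\}$-reset stable. If $k\ge k_*$, resets with period $1+1/k$ give a solution that does not decay. Corollary 1 gives the second row.

For the third row, choose a positive definite quadratic $W$ with $\nabla W\cdot Ax=-3\|x\|^2$. For small $\epsilon>0$, let $S_1=\epsilon x_1^2$, with no auxiliary state, and $S_2=W(\zeta,x_2)-\epsilon\zeta^2$. Their sum is positive definite in $(x,\zeta)$. The supply rate (12), with $c=1$ and large $K$, works by the computation in (10).

The number $k_*$ is transcendental. Otherwise $k_*=e^{1+1/k_*}$ would contradict the Hermite–Lindemann theorem, by which $e^a$ is transcendental for every nonzero algebraic $a$. Now take any finite system of linear matrix inequalities whose data are polynomials in $k$ with rational coefficients. By quantifier elimination, its set of feasible $k$ has algebraic boundary points. No such system therefore characterises the existence of a uniform $\Xi'$-certificate, even for these two first-order systems.

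**Example 2.** Let $\epsilon=10^{-3}$, $x_2=(p,q)$, and
$$\Sigma_1:\ \dot x_1=\epsilon(-x_1+u_1),\ \ y_1=x_1;\qquad \Sigma_2:\ \dot p=-p+u_2,\ \ \dot q=-q+p,\ \ y_2=-9q .$$
This loop has a uniform $\Xi$-certificate, but none with linear or empty auxiliary systems.

To prove existence, let $d_p$ and $d_q$ be the distances of $p$ and $q$ from the segment joining $0$ to $x_1$. Along the loop, $|\dot x_1|\le\epsilon(10|x_1|+9d_q)$ and
$$D^+|x_1|\le\epsilon(-|x_1|+9d_q),\qquad D^+d_p\le-d_p+|\dot x_1|,\qquad D^+d_q\le-d_q+d_p+|\dot x_1| .$$
The last two inequalities use convexity of the distance to a segment. The homogeneous positive definite function $U=|x_1|+(2d_p+d_q)/60$ therefore satisfies
$$D^+U\le-\tfrac\epsilon2|x_1|-\tfrac1{60}d_p-\big(\tfrac1{60}-9.45\,\epsilon\big)d_q\le-\tfrac\epsilon2U .$$
A reset of $x_2$ changes $U$ to $|x_1|\le U$. A reset of $x_1$ changes it to $(2|p|+|q|)/60\le(3|x_1|+2d_p+d_q)/60\le U$. So the loop is $\{1,2\}$-reset stable, and Theorem 3 applies.

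By Theorem 4, it remains to exclude a sum-separable $\bar V$ satisfying (20). Let $\mathrm j$ be the imaginary unit, and let $v=(v_1,v_2)$ with
$$v_1=1,\qquad v_2=\big((1+\mathrm j\sqrt2)^{-1},\ (1+\mathrm j\sqrt2)^{-2}\big).$$
A direct calculation gives $Av=(2\sqrt2\,\epsilon\,\mathrm j\,v_1,\ \sqrt2\,\mathrm j\,v_2)$. Put $v(t)=e^{At}v$ and $X_i(t)=\operatorname{Re}\big(v_i(t)v_i(t)^*\big)$. Then $X_i(0)$ is positive definite and $\dot X_i(0)=0$.

Let $\vartheta\in\mathbb R^2$ be random, with a smooth rotation-invariant density supported in a small disc. Consider the solution $x(t)=[\operatorname{Re}v(t)\ \ \operatorname{Im}v(t)]\,\vartheta$. By rotation invariance, $x_i(t)$ has the law of $X_i(t)^{1/2}$ times the first $n_i$ coordinates of $\vartheta$. Its density depends smoothly on $X_i(t)$, and hence so does the expectation of the bounded measurable function $\bar S_i$. Therefore $\frac{d}{dt}\mathbb E\,\bar V(x(t))=0$ at $t=0$. But (20) requires this derivative to be at most $-\mathbb E\,\gamma(\|x(0)\|/2)<0$, a contradiction.

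## 7 Conclusion

For the certificates of Definition 1, storage bounds that are uniform in the auxiliary states express robustness to resets. A supply rate that knows $x_1(0)$ certifies exactly the loops that are stable under arbitrary resets of $x_2$. If both dissipation inequalities must hold at every auxiliary state, then the loop must tolerate resets of both states. For LTI systems this condition is also sufficient, provided that nonlinear auxiliary systems are allowed.

We have not settled whether $\{1,2\}$-reset stability yields a $\Xi$-certificate when the linearisation is not reset stable, or whether $\delta=\infty$ can be attained in Corollary 1(ii). Systems with feedthrough and networks of more than two systems also remain to be treated.
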